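# Solving Inverse Problems Using Generative Models Without a Projection Oracle: The Optimal Measurement Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

A signal produced by an $L$-Lipschitz generator with $k$ latent variables is determined to accuracy $\delta$ by $O(k\log(L/\delta))$ random measurements. Known efficient decoders, however, need either a special network or an oracle that projects onto the range of the generator. We determine how many measurements are needed when neither is available. Fix $\delta<L$, let $D=\lfloor L^2/\delta^2\rfloor$, and let the signal be drawn from the model, up to a small mismatch. We give a polynomial-time algorithm that only evaluates the generator and attains root-mean-square error $\delta$ from $O(k^{\max\{1,D/2\}}\log k)$ Gaussian measurements, for every generator. Under the standard noisy XOR conjecture, this exponent is optimal whenever $L^2/\delta^2$ is not an integer, even for adaptive measurements and ReLU networks with known weights. We also show that $k^{1+\gamma}$ measurements always permit recovery in subexponential time. The main tool is a semidefinite relaxation, of small Gaussian width, for an arbitrary polynomial map.

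## 1 Introduction

### 1.1 Motivation

In a linear inverse problem one observes $y=Ax^*+e\in\mathbb R^m$ and estimates $x^*\in\mathbb R^n$, with $m\ll n$. A generative prior asserts that $x^*$ is close to $G(z)$, where $G:\mathbb R^k\to\mathbb R^n$ is a trained network and $z$ is a random latent vector. Bora et al. [2] showed that about $k\log(L/\delta)$ Gaussian measurements suffice when $G$ is $L$-Lipschitz. Their decoder solves a non-convex problem.

Shah, Hyder, Asif and Hegde [1] asked what such recovery costs computationally. They proved that projected gradient descent (PGD) converges linearly, given an oracle that approximately projects onto $\mathrm{Range}(G)$. They noted that this assumption may be very strong, and left open how to relax it for general networks. The concern is justified, since inverting a ReLU network is NP-hard [3].

Recovering $x^*$, however, does not require inverting $G$. We therefore ask: *how many measurements does an efficient algorithm need for an arbitrary Lipschitz generator, with no oracle?*

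### 1.2 Contributions

Let $z\sim N(0,I_k/k)$, so that $\|z\|\approx1$. For a fixed error $\delta<L$ with $L^2/\delta^2$ not an integer, our answer is
$$m=k^{\max\left\{1,\ \frac12\lfloor L^2/\delta^2\rfloor\right\}+o(1)}.$$
The upper bound is unconditional. The lower bound assumes the noisy XOR conjecture.

**Contribution I** is the algorithm (Theorem 1). It learns a convex set from samples of $G$ and takes a single PGD step, projecting onto that set. It tolerates noise and model mismatch. It also handles sparse deviations from the model, with no incoherence assumption.

**Contribution II** is the construction of the convex set (Theorem 2). The typical outputs of any normalized polynomial map of degree $D\ge2$ lie in an efficiently computable convex set of squared Gaussian width $O(k^{D/2}\log k)$. Nothing is assumed about the coefficients.

**Contribution III** is a tradeoff between time and measurements (Theorem 3). For even $D$, time $k^{O(\ell)}$ reduces the number of measurements to about $\ell(k/\ell)^{D/2}$. This interpolates between our polynomial-time rate and the statistical rate of [2].

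**Contribution IV** is the matching lower bound (Theorem 4). It covers every efficient way of choosing linear measurements.

### 1.3 Techniques

A Lipschitz map is within $L/\sqrt{D+1}$ of its degree-$D$ Hermite expansion. The values of that expansion span $O(k^D)$ dimensions, so linear decoding works with $O(k^D)$ measurements. The task is to halve this exponent.

For even degrees, we flatten the coefficient tensor into matrices and reweight them. For odd degrees this loses a factor $\sqrt k$. In the refutation of XOR formulas, the loss is avoided by first deleting clauses that overlap too much. Our coefficient tensors are dense and arbitrary, so we must remove subspaces instead. Two overlapping marginals have to be made small, and the two removals do not commute: fixing one marginal can spoil the other. We perform both at once through a saddle-point problem. An operator inequality from quantum information then shows that the removed parts stay small (Lemma 3).

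For the lower bound, we embed a parity of $D$ bits in a generator that loses arbitrarily little in its Lipschitz constant. This makes the jumps of the upper and lower exponents occur at the same values of $\delta$.

## 2 Background and Related Work

### 2.1 Generative priors

The statistical rate of [2] is essentially optimal [4, 5]. Efficient recovery is known given a projection oracle or an accurate learned projector [1, 6], for expansive networks with random weights [7, 8], and for smooth, nearly isometric generators [9]. See [10] for a survey. For arbitrary Lipschitz generators, we know of no earlier guarantee beyond exhaustive search and linear decoding. Sparse deviations were introduced in [11] and treated in [1] under an incoherence condition.

### 2.2 Hardness

Cryptographic assumptions have been used to show hardness of posterior sampling [12] and of learning generative models [13]. Those results do not identify a measurement exponent. Our reduction follows the idea of deriving sample lower bounds from random constraint satisfaction, as done for tensor completion in [14].

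### 2.3 Tensors and convex relaxations

The exponent $D/2$ is familiar from tensor completion [14] and semirandom XOR refutation [15, 16]. There, each observation involves a single monomial. Theorem 2 allows each coordinate to be an arbitrary polynomial.

We borrow several ideas:

- The Cauchy–Schwarz step for odd order and the split into heavy and light parts come from [14–16].
- Our reweighting is a matrix version of those in [16, 17].
- Theorem 3 uses the Kikuchi matrices of [18].
- Estimation by a single projection appears in [19], and enlarging a constraint set to save time appears in [20].

## 3 Main Algorithms and Analysis

Throughout, $k\ge2$, $z\sim N(0,I_k/k)$, and $G$ is $L$-Lipschitz. A *target with mismatch $\eta$* is a random vector $x^*$, jointly distributed with $z$, such that $\|x^*-G(z)\|_{L^2}\le\eta$. Here $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. A random vector $\phi$ is *isotropic* if $\mathbb E\phi\phi^T=I$. The letters $g,g'$ denote independent standard Gaussian vectors. Constants $C$ are absolute, and $C_D$ depends only on $D$. We use real arithmetic and treat semidefinite programs (SDPs) of polynomial size as solvable in polynomial time.

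We need four standard facts.

**(F1)** For a bilinear map $B$ and any seminorm,
$$\mathbb E\|B(g,g)-\mathbb EB(g,g)\|\le2\,\mathbb E\|B(g,g')\|.$$
Indeed, by Jensen's inequality we may replace the mean by $B(g',g')$. The difference is then $B(u,v)+B(v,u)$, where $u,v=(g\pm g')/\sqrt2$ are independent standard Gaussians.

**(F2)** For $d_1\times d_2$ matrices $M_i$ [21, Theorem 4.1.1],
$$\mathbb E\Big\|\sum_i g_iM_i\Big\|\le\sqrt{2\log(d_1+d_2)}\,\max\Big\{\Big\|\sum_iM_iM_i^T\Big\|,\Big\|\sum_iM_i^TM_i\Big\|\Big\}^{1/2}.$$

**(F3)** Let $B_{ij}$, $i,j\le n$, be $d\times d$ matrices. Suppose that $\sum B_{ij}B_{ij}^T$, $\sum B_{ij}^TB_{ij}$ and the block matrices $(B_{ij})_{i,j}$ and $(B_{ji})_{i,j}$ all have norm at most $1$. Then
$$\mathbb E\Big\|\sum_{i,j} g_ig_j'B_{ij}\Big\|\le C\log(2nd).$$
To see this, apply (F2) in $g$. The two resulting terms are the norms of a block row and a block column that are linear in $g'$. Apply (F2) to each.

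**(F4)** We have $\|\sum_aX_a\otimes Y_a^T\|\le1$ if $\sum X_aX_a^T\preceq I$ and $\sum Y_aY_a^T\preceq I$. The same holds if $\sum X_a^TX_a\preceq I$ and $\sum Y_a^TY_a\preceq I$. In each case the sum is a block row times a block column, both contractions, built from $X_a\otimes I$ and $I\otimes Y_a^T$.

### 3.1 Contribution I: Recovery without an oracle

#### 3.1.1 Algorithm

The following object replaces the oracle.

**Definition 1 (Relaxation).** For a seminorm $h$ on $\mathbb R^n$, let $h^\circ(x)=\sup\{\langle\lambda,x\rangle:h(\lambda)\le1\}$. We call $h$ a *relaxation* of a random vector $f$ if $\mathbb E\,h^\circ(f)\le1$. Its *width* is $\mathbb E\,h(g)$.

All our relaxations are given by explicit SDPs. Three rules follow from the definition.

- **(R1)** If $|\langle\lambda,f\rangle|\le\omega\,h_0(\lambda)$ for all $\lambda$, where $\omega\ge0$ is random and $\mathbb E\omega\le a$, then $ah_0$ relaxes $f$.
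- **(R2)** If $h_j$ relaxes $f_j$ for $j=1,\dots,r$, then $r\sum_jh_j$ relaxes $\sum_jf_j$.
- **(R3)** A relaxation of $f$ relaxes every conditional expectation of $f$, by Jensen's inequality.

The set $\mathcal K=\{x:h^\circ(x)\le t\}$ is compact, convex and symmetric, with support function $th$. By Moreau's identity, projecting onto it is an SDP:
$$P_{\mathcal K}(w)=w-\arg\min_\lambda\Big\{\tfrac12\|w-\lambda\|^2+t\,h(\lambda)\Big\}.$$

Let $\{\chi_\alpha\}$ be the orthonormal Hermite basis for the law of $z$.

> **Algorithm 1 (Relaxed PGD).** Inputs: $y,A,L,D,\varepsilon$, and evaluation access to $G$.
>
> 1. Draw $N_0=\lceil(2D+1)(k+1)^D/\varepsilon^2\rceil$ fresh latent vectors $z_s$. For $|\alpha|\le D$, let $\hat c_\alpha$ be the average of $(G(z_s)-G(0))\chi_\alpha(z_s)$.
> 2. Set $x_0=G(0)+\hat c_0$ and $f=\sum_{1\le|\alpha|\le D}\hat c_\alpha\chi_\alpha$. If $\|f(z)\|_{L^2}>L$, scale $f$ down to norm $L$.
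> 3. Compute the relaxation $h$ of $f(z)$ given by Theorem 2. Set $\mathcal K=\{h^\circ\le t\}$ with $t=9^D\varepsilon^{-4}$.
> 4. Output $\hat x=x_0+P_{\mathcal K}\big(A^T(y-Ax_0)\big)$.

Steps 1–3 depend only on the generator and are run once.

#### 3.1.2 Analysis

Let $\rho_D(G)$ be the $L^2$ distance from $G$ to the polynomial maps of degree at most $D$.

**Theorem 1.** *Fix $D\ge2$ and let $0<\varepsilon<1$. Let $x^*$ be a target with mismatch $\eta\le L$, and let $y=Ax^*+e$ with $\|e\|_{L^2}\le L$. Suppose that $A$ has i.i.d. $N(0,1/m)$ entries, independent of $(z,x^*,e)$, and that*
$$m\ge C_D\,\varepsilon^{-12}k^{D/2}\log k.$$
*Then Algorithm 1 runs in time $\mathrm{poly}(n,m,k^D,1/\varepsilon)$, and*
$$\|\hat x-x^*\|_{L^2}\le\rho_D(G)+\eta+3\varepsilon L\le\frac{L}{\sqrt{D+1}}+\eta+3\varepsilon L.$$

We first analyze the projection step.

**Lemma 1.** *Let $\mathcal K$ be compact, convex and symmetric, with support function $h_{\mathcal K}$. For fixed $x$ and $e$,*
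$$\mathbb E\big\|P_{\mathcal K}(A^T(Ax+e))-x\big\|^2\le\operatorname{dist}(x,\mathcal K)^2+\frac{4(2\|x\|+\|e\|)}{\sqrt m}\,\mathbb E\,h_{\mathcal K}(g).$$

**Proof.** Put $w=A^T(Ax+e)$, $u=P_{\mathcal K}(w)$ and $v=P_{\mathcal K}(x)$. Expanding $\|w-u\|^2\le\|w-v\|^2$ gives
$$\|u-x\|^2\le\|v-x\|^2+2\langle w-x,u-v\rangle\le\operatorname{dist}(x,\mathcal K)^2+4h_{\mathcal K}(w-x).$$
Let $A'$ be an independent copy of $A$. By (F1),
$$\mathbb E\,h_{\mathcal K}(w-x)\le2\,\mathbb E\,h_{\mathcal K}(A^TA'x)+\mathbb E\,h_{\mathcal K}(A^Te).$$
For fixed $b$, the vector $A^Tb$ has the law of $\|b\|g/\sqrt m$. Since $\mathbb E\|A'x\|\le\|x\|$, the claim follows. $\square$

**Proof of Theorem 1.** Let $G_j$ be the degree-$j$ Hermite component of $G$. The Hermite formula for the gradient gives
$$\sum_jj\,\|G_j(z)\|_{L^2}^2=\frac1k\,\mathbb E\|\nabla G(z)\|_F^2\le L^2.$$
Hence $\rho_D(G)\le L/\sqrt{D+1}$, and $G_1+\dots+G_D$ has norm at most $L$.

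Each $\hat c_\alpha$ is an unbiased estimate of a Hermite coefficient of $G-G(0)$. Its total variance is at most
$$\frac{L^2}{N_0}\,\mathbb E\big[\|z\|^2\chi_\alpha(z)^2\big]=\frac{L^2}{N_0}\Big(1+\frac{2|\alpha|}k\Big).$$
There are at most $(k+1)^D$ coefficients, so these variances sum to at most $\varepsilon^2L^2$. The scaling in Step 2 projects onto a ball containing $G_1+\dots+G_D$, so it cannot increase the error. Averaging also over the samples,
$$\|x_0+f(z)-G(z)\|_{L^2}\le\rho_D(G)+\varepsilon L.$$

Now fix the samples. By Markov's inequality, $f(z)\notin\mathcal K$ with probability at most $1/t$. Gaussian hypercontractivity gives $(\mathbb E\|f(z)\|^4)^{1/2}\le3^DL^2$. Since $0\in\mathcal K$, the Cauchy–Schwarz inequality yields
$$\mathbb E\operatorname{dist}(f(z),\mathcal K)^2\le3^DL^2t^{-1/2}=\varepsilon^2L^2.$$
Therefore
$$\|\operatorname{dist}(x^*-x_0,\mathcal K)\|_{L^2}\le\eta+\rho_D(G)+2\varepsilon L,\qquad\|x^*-x_0\|_{L^2}\le4L.$$

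Suppose that $h$ has width at most $W$, and apply Lemma 1 to $x=x^*-x_0$. The last term there has mean at most $36LtW/\sqrt m$. This is at most $\varepsilon^2L^2$ once
$$m\ge C_D\,\varepsilon^{-12}\,W^2/L^2.\tag{1}$$
Theorem 2 provides $W^2\le C_DL^2k^{D/2}\log k$ and the running time. $\square$

**Corollary 1 (Sparse deviations).** *Let $x^*=G(z)+v$, where $\|v\|\le L$ and $v$ is $l$-sparse in a known orthonormal basis. Then error $L/\sqrt{D+1}+3\varepsilon L$ is attainable in polynomial time from $C_D\varepsilon^{-12}(k^{D/2}\log k+l\log 2n)$ Gaussian measurements.*

**Proof.** Add to $\mathcal K$ the $\ell_1$ ball of radius $L\sqrt l$ in that basis. This ball contains $v$, and it increases $\mathbb E\,h_{\mathcal K}(g)$ by at most $L\sqrt{2l\log2n}$. The preceding proof then applies. $\square$

### 3.2 Contribution II: Relaxing an arbitrary polynomial map

**Theorem 2.** *Fix $D\ge2$. Let $f:\mathbb R^k\to\mathbb R^n$ be a polynomial map of degree at most $D$ with $\mathbb Ef(z)=0$. In time $\mathrm{poly}(n,k^D)$ one can construct an SDP that defines a relaxation of $f(z)$ of width at most*
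$$C_D\,\|f(z)\|_{L^2}\sqrt{k^{D/2}\log k}.$$

The proof uses three lemmas. The first handles bilinear maps.

**Lemma 2.** *Let $\psi\in\mathbb R^{N'}$ and $\phi\in\mathbb R^N$ be isotropic, not necessarily independent. Let $f_i=\psi^TH_i\phi$ and $H=[H_1,\dots,H_n]\in\mathbb R^{N'\times nN}$. Then $f$ has a relaxation of squared width at most*
$$C\big(N\|H\|_F^2+\|H\|_*^2\big)\log(N+N')\le C(N+N')\|H\|_F^2\log(N+N').$$

**Proof.** Assume $H\neq0$. Put $R=HH^T$ and $\nu=\|H\|_*$, and define
$$\Gamma=R+\frac\nu NR^{1/2}+\frac{\|H\|_F^2}{N'}I,\qquad M_i=\Gamma^{-1/2}H_i,\qquad\Gamma'=I+\sum_iM_i^TM_i.$$
Then $\sum M_iM_i^T=\Gamma^{-1/2}R\Gamma^{-1/2}\preceq I$. If $\sigma_s$ are the nonzero singular values of $H$, the trace of this matrix is at most $\sum_s\sigma_s^2/(\nu\sigma_s/N)=N$. Thus
$$\operatorname{tr}\Gamma'\le2N,\qquad \operatorname{tr}\Gamma=2\|H\|_F^2+\nu^2/N.$$

Let $h_0(\lambda)=\|\sum_i\lambda_iM_i\Gamma'^{-1/2}\|$. Both variance terms in (F2) are at most $1$, so $\mathbb E\,h_0(g)\le\sqrt{2\log(N+N')}$. Moreover,
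$$|\langle\lambda,f\rangle|\le\|\Gamma^{1/2}\psi\|\,\|\Gamma'^{1/2}\phi\|\,h_0(\lambda).$$
The random factor has mean at most $\sqrt{\operatorname{tr}\Gamma\operatorname{tr}\Gamma'}$, so (R1) gives the first bound. The second follows from $\nu^2\le N'\|H\|_F^2$. $\square$

For odd degrees we consider tensors $S=(S_{iabc})$ with $i\le n$, $a\le k$ and $b,c\le N$. Let $S_{ia}$ be the $N\times N$ slice with rows $b$ and columns $c$. Define two positive semidefinite matrices on $\mathbb R^k\otimes\mathbb R^N$ by their blocks:
$$R_1(S)_{aa'}=\sum_iS_{ia}S_{ia'}^T,\qquad R_2(S)_{aa'}=\sum_iS_{ia}^TS_{ia'}.$$
These are the marginals of $S$ on the overlapping index pairs $(a,b)$ and $(a,c)$. The next lemma makes both small at once.

**Lemma 3 (Decomposition).** *Let $\|T\|_F\le1$ and $\mu\ge1$. Then $T=S+H^{(1)}+H^{(2)}$, where:*

1. *$\|S\|_F\le1$, and $R_j(S)\preceq I_k\otimes\Gamma_j$ for some $\Gamma_1,\Gamma_2\succeq0$ with $\operatorname{tr}\Gamma_1+\operatorname{tr}\Gamma_2\le1/(4\mu)$.*
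2. *$\|H^{(j)}\|_F^2\le2\mu$ and $\|H^{(j)}\|_*^2\le\mu N/4$. Here $H^{(1)}$ is flattened with rows $(a,b)$, and $H^{(2)}$ with rows $(a,c)$.*

*Such a decomposition can be found by an SDP.*

**Proof.** Let $\mathcal W$ be the compact convex set of matrices $W\succeq0$ on $\mathbb R^k\otimes\mathbb R^N$ whose diagonal blocks satisfy $\sum_aW_{aa}\preceq I_N$. For $R\succeq 0$, SDP duality gives
$$\max_{W\in\mathcal W}\langle W,R\rangle=\min\{\operatorname{tr}\Gamma:\Gamma\succeq0,\ R\preceq I_k\otimes\Gamma\}.\tag{2}$$
Both programs are strictly feasible. This is the duality behind conditional min-entropy [22].

Let $W_1\in\mathcal W$ act on the indices $(a,b)$ of a tensor, and let $W_2\in\mathcal W$ act on $(a,c)$. Then $\langle S,W_jS\rangle=\langle W_j,R_j(S)\rangle$. The function
$$\|T-S\|_F^2+\mu\langle S,(W_1+W_2)S\rangle$$
is convex and uniformly coercive in $S$, and affine in $(W_1,W_2)\in\mathcal W^2$. It therefore has a saddle point, minimizing in $S$ and maximizing in $(W_1,W_2)$. Stationarity in $S$ gives
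$$T=S+H^{(1)}+H^{(2)},\qquad H^{(j)}=\mu W_jS.$$

*The light part.* Put $\alpha_j=\langle S,W_jS\rangle$. Then
$$0\le\mu(\alpha_1+\alpha_2)=\langle S,T-S\rangle\le\|S\|_F-\|S\|_F^2\le\tfrac14.\tag{3}$$
In particular, $\|S\|_F^2+\|T-S\|_F^2\le\|T\|_F^2\le1$. Each $W_j$ attains the maximum in (2) for $R=R_j(S)$. Hence there is a feasible $\Gamma_j$ of trace $\alpha_j$, which proves part 1.

*Nuclear norms.* As a matrix, $H^{(j)}$ is the product of $(\mu W_j)^{1/2}$ and $(\mu W_j)^{1/2}S$. Since $\operatorname{tr}W_j\le N$,
$$\|H^{(j)}\|_*^2\le(\mu\operatorname{tr}W_j)(\mu\alpha_j)\le\mu N/4.$$

*Frobenius norms.* We must rule out that $H^{(1)}$ and $H^{(2)}$ are large and nearly cancel. As operators on the indices $(a,b,c)$,
$$\|W_1^{1/2}W_2^{1/2}\|\le1.\tag{4}$$
This is a form of the operator weak monotonicity inequality of Lin, Kim and Hsieh [23]. To prove it, write $W_1^{1/2}=[U_1,\dots,U_k]$ and $W_2^{1/2}=[V_1,\dots,V_k]$, with blocks of size $kN\times N$. Membership in $\mathcal W$ says that $\sum U_a^TU_a\preceq I$ and $\sum V_a^TV_a\preceq I$. Up to reordering rows and columns, the product in (4) is $\sum_aU_a\otimes V_a^T$. So (F4) applies.

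By (3) and (4),
$$|\langle H^{(1)},H^{(2)}\rangle|=\mu^2\big|\big\langle W_1^{1/2}S,\,(W_1^{1/2}W_2^{1/2})\,W_2^{1/2}S\big\rangle\big|\le\mu^2\sqrt{\alpha_1\alpha_2}\le\mu/8.$$
Consequently $\|H^{(1)}\|_F^2+\|H^{(2)}\|_F^2\le\|T-S\|_F^2+\mu/4\le2\mu$.

Finally, the conditions in parts 1 and 2 are SDP-representable constraints on $(S,H^{(1)},H^{(2)},\Gamma_1,\Gamma_2)$, and we have shown that they are feasible. $\square$

**Lemma 4.** *Let $p\in\mathbb R^k$ and $u,v\in\mathbb R^N$ be independent and isotropic, with $N\ge k$. Then $f_i=\sum_{a,b,c}T_{iabc}\,p_au_bv_c$ has a relaxation of squared width at most $C\|T\|_F^2\,N\sqrt k\log N$.*

**Proof.** Normalize $\|T\|_F=1$ and apply Lemma 3 with $\mu=\sqrt k$. The part given by $H^{(1)}$ is bilinear in $p\otimes u$ and $v$. By the first bound of Lemma 2, it has a relaxation of squared width $CN\sqrt k\log N$. The same holds for $H^{(2)}$.

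By (R2), it remains to treat the part $f^S$ given by $S$. It takes values in a known subspace of dimension at most $kN^2$. Passing to an orthonormal basis of that subspace, we may assume $n\le kN^2$.

*Step 1: reweighting.* Let $\Phi$ be the $k\times k$ matrix with entries $\Phi_{aa'}=\sum_i\langle S_{ia},S_{ia'}\rangle$, and let $\Lambda=I+k\Phi$. Replace $p$ by $\Lambda^{1/2}p$, and apply $\Lambda^{-1/2}$ to the index $a$ of $S$. This leaves $f^S$ unchanged. It preserves part 1 of Lemma 3, because $\Lambda^{-1}\preceq I$.

After the replacement, $\mathbb E\|p\|^2\le2k$. The new $\Phi$ satisfies $\Phi\preceq I/k$ and $\operatorname{tr}\Phi\le1$, so $\|\Phi\|_F^2\le1/k$.

Put $\tau=1/(N\sqrt k)$ and add $\tau I$ to each $\Gamma_j$. Their traces now sum to at most $3/\sqrt k$. Define
$$Q_{ij}=\sum_aS_{ia}\otimes S_{ja}^T,\qquad\Theta=\sum_{i,j}Q_{ij}Q_{ij}^T=\sum_{a,a'}R_1(S)_{aa'}\otimes R_2(S)_{aa'},$$
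$$\Delta=\Gamma_1\otimes I+I\otimes\Gamma_2+\Theta/\tau.$$
Since $\operatorname{tr}\Theta=\|\Phi\|_F^2\le1/k$, we have
$$\Delta\succeq\tau I,\qquad\operatorname{tr}\Delta\le4N/\sqrt k.$$

*Step 2: the seminorm.* Let $\mathbf S(\lambda)$ be the $k\times N^2$ matrix with entries $\sum_i\lambda_iS_{iabc}$, so that
$$\langle\lambda,f^S\rangle=p^T\mathbf S(\lambda)(u\otimes v).$$
Let $\Sigma=\mathbb E\,\mathbf S(g)^T\mathbf S(g)$, which has trace at most $1$. For a symmetric matrix $Y$ on $\mathbb R^N\otimes\mathbb R^N$, define its partial transpose by $Y^\sharp_{(b,c),(b',c')}=Y_{(b,c'),(b',c)}$. The quadratic forms of $Y$ and $Y^\sharp$ agree at $u\otimes v$.

Let $h_0(\lambda)$ be the infimum of all $s\ge0$ for which some symmetric $Y$ satisfies
$$\begin{pmatrix}sI_k&\mathbf S(\lambda)\\ \mathbf S(\lambda)^T&s(\Sigma+\Delta)+Y-Y^\sharp\end{pmatrix}\succeq0.\tag{5}$$
The feasible triples $(\lambda,s,Y)$ form a convex cone that is invariant under $\lambda\mapsto-\lambda$. Every $\lambda$ is feasible because $\Delta\succ0$. Thus $h_0$ is a seminorm.

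Condition (5) implies
$$|\langle\lambda,f^S\rangle|\le\|p\|\,\|(\Sigma+\Delta)^{1/2}(u\otimes v)\|\,h_0(\lambda).$$
The random factor has mean at most $\sqrt{2k(1+4N/\sqrt k)}\le\sqrt{10N\sqrt k}$. By (R1), it suffices to prove $\mathbb E\,h_0(g)\le C\sqrt{\log N}$.

Put
$$Y_g=\mathbf S(g)^T\mathbf S(g)-\Sigma,\qquad\xi=\|\Delta^{-1/2}Y_g^\sharp\Delta^{-1/2}\|.$$
Take $\lambda=g$, $s=\sqrt{1+\xi}$ and $Y=Y_g/s$ in (5). The Schur complement, multiplied by $s$, equals $(s^2-1)\Sigma+s^2\Delta-Y_g^\sharp$, which is positive semidefinite. Hence $h_0(g)\le\sqrt{1+\xi}$, and it remains to show $\mathbb E\xi\le C\log N$.

*Step 3: the random matrix.* Let $J$ swap the two factors of $\mathbb R^N\otimes\mathbb R^N$. Comparing entries gives
$$(\mathbf S(g)^T\mathbf S(g))^\sharp=\sum_{i,j}g_ig_jQ_{ij}J.$$
Put $\Delta'=J\Delta J$ and $B_{ij}=\Delta^{-1/2}Q_{ij}\Delta'^{-1/2}$. By (F1), $\mathbb E\xi\le2\,\mathbb E\|\sum g_ig_j'B_{ij}\|$. We check the four hypotheses of (F3).

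- Since $\Delta'\succeq\tau I$, we have $\sum B_{ij}B_{ij}^T\preceq\Delta^{-1/2}(\Theta/\tau)\Delta^{-1/2}\preceq I$.
- Since $\sum Q_{ij}^TQ_{ij}=J\Theta J$, the same argument gives $\sum B_{ij}^TB_{ij}\preceq I$.
- Consider the block matrix with $i$ indexing rows and $j$ indexing columns. We have $\Delta\succeq I\otimes\Gamma_2$ and $\Delta'\succeq\Gamma_2\otimes I$. So its norm is at most $\|\sum_aX_a\otimes X_a^T\|$, where $X_a$ stacks the matrices $S_{ia}\Gamma_2^{-1/2}$, $i\le n$, vertically. The inequality $R_2(S)\preceq I\otimes\Gamma_2$ says that $(X_a^TX_{a'})_{a,a'}\preceq I$. Equivalently, $\sum X_aX_a^T\preceq I$. By (F4), the norm is at most $1$.
- Consider the block matrix with $j$ indexing rows and $i$ indexing columns. Now use $\Delta\succeq\Gamma_1\otimes I$ and $\Delta'\succeq I\otimes\Gamma_1$. The norm is at most $\|\sum_aX_a\otimes X_a^T\|$, where $X_a$ places the matrices $\Gamma_1^{-1/2}S_{ia}$ side by side. The inequality $R_1(S)\preceq I\otimes\Gamma_1$ gives $\sum X_a^TX_a\preceq I$, and (F4) applies again.

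Thus $\mathbb E\xi\le C\log(2nN^2)\le C\log N$. $\square$

**Proof of Theorem 2.** Put $\zeta=\sqrt k\,z$. The degree-$j$ Hermite component of $f$ can be written as
$$f_j=(j!)^{-1/2}\,T_j(\mathrm{He}_j(\zeta)).$$
Here $\mathrm{He}_j$ is the Hermite tensor, and $T_j:(\mathbb R^k)^{\otimes j}\to\mathbb R^n$ is a symmetric linear map with $\|T_j\|_F=\|f_j\|_{L^2}$.

Realize $\zeta=(\zeta^1+\dots+\zeta^j)/\sqrt j$ with independent standard Gaussians $\zeta^s$. For $t=(t_1+\dots+t_j)/\sqrt j$,
$$\mathbb E\Big[\prod_se^{\langle t_s,\zeta^s\rangle-\|t_s\|^2/2}\ \Big|\ \zeta\Big]=e^{\langle t,\zeta\rangle-\|t\|^2/2}.$$
Comparing the terms multilinear in $t_1,\dots,t_j$ gives
$$\mathbb E[\zeta^1\otimes\dots\otimes\zeta^j\mid\zeta]=j^{-j/2}\,\mathrm{He}_j(\zeta).$$
By (R2) and (R3), at the cost of a factor $C_D$ it suffices to relax each of the vectors
$$T_j(\zeta^1\otimes\dots\otimes\zeta^j),\qquad1\le j\le D.\tag{6}$$

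Tensor products of independent isotropic vectors are isotropic. There are three cases.

- For $j=1$, use Lemma 2 with $\psi=\zeta^1$ and $\phi=1$.
- For $j=2r$, split the factors into two groups of $r$, and use Lemma 2 with $N=N'=k^r$.
- For $j=2r+1\ge3$, take $p=\zeta^1$, split the remaining factors into two groups of $r$, and use Lemma 4 with $N=k^r$.

In each case the squared width is at most $C_D\|T_j\|_F^2\,k^{\max\{1,j/2\}}\log k$. All matrices and SDPs involved have size polynomial in $n$ and $k^D$. $\square$

### 3.3 Contribution III: Trading time for measurements

**Theorem 3.** *Fix an even $D\ge2$ and let $\ell$ be an integer with $D/2\le\ell\le k$. With a different relaxation in Step 3, the error bound of Theorem 1 holds for*
$$m\ge C_D\,\varepsilon^{-12}\,\ell\,(k/\ell)^{D/2}(\log k)^{D+1},$$
*in time $\mathrm{poly}(n,m,(Dk)^\ell,1/\varepsilon)$.*

**Proof.** We relax the vectors (6) differently. Given $\zeta^r$, draw a sign vector $s^r\in\{\pm1\}^k$ with independent entries and mean $\zeta^r/\|\zeta^r\|_\infty$. Then $s^r$ is uniform and independent of $\|\zeta^r\|_\infty$. Jensen's inequality and the bound $\mathbb E\|\zeta^r\|_\infty\le\sqrt{2\log2k}$ give, for every $h$,
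$$\mathbb E\,h^\circ\big(T_j(\zeta^1\otimes\dots\otimes\zeta^j)\big)\le(2\log2k)^{j/2}\,\mathbb E\,h^\circ\big(T_j(s^1\otimes\dots\otimes s^j)\big).$$

Since $h^\circ$ is even, we may multiply the vector on the right by $D-j$ further independent signs. It becomes $\sum_{|E|=D}c_Es^E$, a multilinear polynomial in $Dk$ uniform signs. Here $s^E=\prod_{a\in E}s_a$ and $\sum_E\|c_E\|^2=\|T_j\|_F^2$.

The vector $\phi=(s^U)_{|U|=\ell}$ is isotropic, of dimension $N=\binom{Dk}\ell$. Each $E$ equals $U\triangle U'$ for exactly $P=\binom D{D/2}\binom{Dk-D}{\ell-D/2}$ ordered pairs $(U,U')$, and $N/P\le C_D(k/\ell)^{D/2}$.

Set $H_i[U,U']=(c_{U\triangle U'})_i/P$ when $|U\triangle U'|=D$, and $0$ otherwise. The $i$th coordinate of the polynomial is then $\phi^TH_i\phi$, and $\|H\|_F^2=\|T_j\|_F^2/P$. Lemma 2 gives squared width at most $C_D\|T_j\|_F^2(k/\ell)^{D/2}\ell\log k$. Restoring the factor $(2\log2k)^j$ and applying (1) finishes the proof. $\square$

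In particular, for any fixed $L/\delta$ and $\gamma>0$, there is $\gamma'>0$ such that $k^{1+\gamma}$ measurements allow recovery in time $\exp(O(k^{1-\gamma'}))\,\mathrm{poly}(n)$.

### 3.4 Contribution IV: A matching lower bound

By scaling, take $L=1$. A *recovery scheme* receives a full description of $G$. It makes $m$ noiseless linear measurements of $x^*$, which may be random and adaptive, and outputs $\hat x$. It is *$(\delta,\eta)$-accurate* if $\|\hat x-x^*\|_{L^2}\le\delta$ for every $1$-Lipschitz $G$ and every target with mismatch $\eta$.

An instance of *noisy $D$-XOR* consists of $M$ independent uniform $D$-subsets $E_1,\dots,E_M$ of $[q]$, with labels $\beta_j\in\{\pm1\}$. In the *null* case the labels are independent and uniform. In the *planted* case, $\beta_j=s^{E_j}$ for a uniform $s\in\{\pm1\}^q$, and each label is then flipped independently with probability $\theta$.

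**Conjecture (Noisy XOR).** *For fixed $D\ge3$, $\theta\in(0,1/2)$ and $\gamma>0$, no polynomial-time test distinguishes the two cases with constant advantage when $M\le q^{D/2-\gamma}$.*

This assumption, also called sparse LPN, goes back to [24, 25]. It is supported by sum-of-squares and low-degree lower bounds [26, 27]. The reduction below is unconditional.

**Theorem 4.** *Fix $D\ge3$, $\delta<1/\sqrt D$ and $\eta>0$. There are positive constants $d,\theta,c_0,C_0$ such that the following holds for all large $q$. Let $k=dq$ and $n=k^D$. Any $(\delta,\eta)$-accurate scheme with $m\le k^{D/2}$ measurements yields a test with advantage $c_0$ for noisy $D$-XOR with*
$$M=\lceil C_0(m+q)\log q\rceil.$$
*The test runs the scheme once and uses $\mathrm{poly}(k)$ additional time.*

**Proof.** Decreasing $\eta$ preserves accuracy, so assume $\delta+\eta<1/\sqrt D$. Choose $\alpha\in(0,1)$ such that
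$$8c_0:=(1-\alpha)^3/D-(\delta+\eta)^2>0.$$

*A Lipschitz parity.* For $w=(w_1,\dots,w_D)\in(\mathbb R^d)^D$, define
$$F(w)=r(w)\,\frac{w_1}{\|w_1\|}\otimes\dots\otimes\frac{w_D}{\|w_D\|},\qquad r(w)=\min\{\|w_1\|,\dots,\|w_D\|,q^{-1/2}\},$$
with $F(w)=0$ if $r(w)=0$. This map is odd in each $w_a$.

We claim that $F$ is $1$-Lipschitz. Take $w,w'$ with nonzero blocks, write $r=r(w)$ and $r'=r(w')$, and let $t_a$ be the cosine of the angle between $w_a$ and $w_a'$. For numbers in $[-1,1]$ we have $1-\prod t_a\le\sum(1-t_a)$. Therefore
$$\begin{aligned}\|F(w)-F(w')\|^2&=(r-r')^2+2rr'\Big(1-\prod_at_a\Big)\\&\le\sum_a\Big[(\|w_a\|-\|w_a'\|)^2+2\|w_a\|\|w_a'\|(1-t_a)\Big]=\|w-w'\|^2.\end{aligned}$$
Continuity covers the remaining points.

*The generator.* Split $z$ into $q$ blocks $z_a\in\mathbb R^d$, and write $z_E=(z_a)_{a\in E}$. Let $\kappa\ge DM/q$ be the maximum degree of the hypergraph $(E_j)$. Define
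$$G(z)=\kappa^{-1/2}\big(F(z_{E_1}),\dots,F(z_{E_M})\big),$$
padded with zeros to length $n$. This is possible because $M\le q^D$ for large $q$. Each block is used at most $\kappa$ times, so $G$ is $1$-Lipschitz. Each of the $M$ components of $G$ has squared norm at most $1/(q\kappa)\le1/M$.

The variable $q\|z_a\|^2$ is distributed as $\chi^2_d/d$. So for a large constant $d$, we have $\mathbb E\|F(z_E)\|^2\ge(1-\alpha)/q$. For large $C_0$, the Chernoff and union bounds give $\kappa\le DM/((1-\alpha)q)$ with probability at least $1-\alpha$. Averaging over the hypergraph,
$$\mathbb E\|G(z)\|^2\ge(1-\alpha)^3/D.\tag{7}$$

*The test.* Put $\theta=\eta^2/8$ and $\sigma^2=\eta^2/(2n)$. Draw $z'\sim N(0,I_k/k)$ and form
$$\bar x=\kappa^{-1/2}\big(\beta_jF(z'_{E_j})\big)_{j\le M},\qquad x^*=\bar x+\sigma g,$$
where $\bar x$ is padded with zeros. Note that $\|\bar x\|=\|G(z')\|\le1$. Run the scheme on $G$, answering its measurements with $x^*$. Let $\tilde x$ be the projection of its output onto the unit ball, and let $Z=\langle\tilde x,\bar x\rangle\in[-1,1]$. Answer "planted" with probability $(1+Z)/2$.

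*Planted case.* Define $z$ by $z_a=s_az_a'$. It has law $N(0,I_k/k)$ and is independent of the hypergraph. Since $F$ is odd in each block, $\bar x$ agrees with $G(z)$ except on the flipped labels. For every hypergraph,
$$\mathbb E\|x^*-G(z)\|^2\le4\theta+n\sigma^2=\eta^2.$$
Accuracy therefore gives $\|\tilde x-\bar x\|_{L^2}\le\|\hat x-\bar x\|_{L^2}\le\delta+\eta$. Since $2Z\ge\|\bar x\|^2-\|\tilde x-\bar x\|^2$, inequality (7) yields $\mathbb EZ\ge4c_0$.

*Null case.* Condition on the hypergraph, on $z'$, and on the scheme's random choices. By Gram–Schmidt, we may assume that the measurement vectors $a_1,\dots,a_m$ are orthonormal.

Given $\beta$ and the earlier answers, the $i$th answer is $\langle a_i,\bar x\rangle\in[-1,1]$ plus fresh $N(0,\sigma^2)$ noise. The chain rule and the capacity of the Gaussian channel bound the mutual information between the labels and the answers $y$:
$$I(\beta;y)\le\tfrac m2\log(1+\sigma^{-2}).$$
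By Pinsker's inequality and the independence of the labels,
$$\sum_j\mathbb E\big[\mathbb E[\beta_j\mid y]^2\big]\le2\sum_jI(\beta_j;y)\le2I(\beta;y).$$
The vector $\tilde x$ is a function of $y$ and has norm at most $1$. Hence
$$\mathbb EZ\le\mathbb E\big\|\mathbb E[\bar x\mid y]\big\|\le\sqrt{\frac{m\log(1+\sigma^{-2})}M}\le2c_0$$
for large $C_0$, because $\log(1+\sigma^{-2})=O(\log q)$.

The acceptance probabilities in the two cases differ by at least $c_0$. $\square$

**Corollary 2 (The measurement exponent).** *Fix $0<\delta<L$ with $L^2/\delta^2$ not an integer, and put*
$$a=\max\Big\{1,\tfrac12\big\lfloor L^2/\delta^2\big\rfloor\Big\}.$$
*For every sufficiently small fixed mismatch $\eta>0$, error $\delta$ is attainable in polynomial time from $O(k^a\log k)$ Gaussian measurements, for every $L$-Lipschitz generator. Under the noisy XOR conjecture, no polynomial-time scheme achieves this with $O(k^{a-\gamma})$ measurements, for any $\gamma>0$.*

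**Proof.** Let $D=\lfloor L^2/\delta^2\rfloor$, so that $L/\sqrt{D+1}<\delta<L/\sqrt D$. The upper bound is Theorem 1 with degree $\max\{2,D\}$ and a small constant $\varepsilon$.

For the lower bound with $D\ge3$, we may assume $\gamma<1/2$. Theorem 4 then gives a polynomial-time test with $M\le q^{D/2-\gamma/2}$, contradicting the conjecture.

For $D\le2$, take $G(z)=Lz$. After $m$ adaptive measurements, $z$ remains Gaussian in the unmeasured directions. The mean squared error is therefore at least $L^2(1-m/k)$, which forces $m=\Omega(k)$. $\square$

**Remark 1 (ReLU networks).** Theorem 4 holds even for schemes that are accurate only on ReLU networks of constant depth and polynomial size. After rescaling by $\sqrt q$, the map $F$ is a fixed bounded $1$-Lipschitz map in dimension $dD$. Mollify it, interpolate linearly on a fine regular triangulation of a large cube, clip the input to that cube, and scale down slightly. The result is $1$-Lipschitz, piecewise linear, and arbitrarily close to the original in Gaussian $L^2$. Every continuous piecewise linear map is a ReLU network [28]. Run the proof with $\eta/2$, and absorb the change in $G$ into the mismatch.

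**Remark 2 (Linear decoding).** Use all $\binom qD$ subsets in the construction of $G$. Its components are then centered and uncorrelated, by sign symmetry. An estimate confined to an $m$-dimensional affine subspace, chosen independently of $z$, has mean squared error at least $(1-\alpha)/D-m/\binom qD$. So linear decoders need $\Omega(k^D)$ measurements, and Algorithm 1 halves their exponent.

## 4 Discussion

At fixed accuracy, the projection oracle of [1] can be removed for every Lipschitz generator. The price is an increase in the number of measurements from about $k$ to about $k^{\lfloor L^2/\delta^2\rfloor/2}$, and the noisy XOR conjecture implies that this price is unavoidable. For $\delta>L/\sqrt3$, the price is only a logarithmic factor. Theorem 1 also adapts to the generator: a network that is well approximated in low degree needs correspondingly few measurements.

The results have limits. The error is averaged over a latent vector drawn from the model, whereas the guarantees in [1, 2] cover every point of the range. The estimate need not lie in $\mathrm{Range}(G)$. The lower bound is conditional, and it uses a mismatch that is arbitrarily small but nonzero. We have not optimized the constants or tested the algorithm numerically.

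Two questions remain open. First, Theorem 3 handles an odd degree only by rounding it up, and we do not know whether $\ell(k/\ell)^{D/2}$ measurements suffice for odd $D$ when $\ell$ grows. Second, we do not know the corresponding exponent for phase retrieval.

## References

1. V. Shah, R. Hyder, M. S. Asif, C. Hegde. Provably convergent algorithms for solving inverse problems using generative models. arXiv:2105.06371, 2021.
2. A. Bora, A. Jalal, E. Price, A. Dimakis. Compressed sensing using generative models. ICML, 2017.
3. Q. Lei, A. Jalal, I. Dhillon, A. Dimakis. Inverting deep generative models, one layer at a time. NeurIPS, 2019.
4. Z. Liu, J. Scarlett. Information-theoretic lower bounds for compressive sensing with generative models. arXiv:1908.10744.
5. A. Kamath, S. Karmalkar, E. Price. Lower bounds for compressed sensing with generative models. arXiv:1912.02938.
6. A. Raj, Y. Li, Y. Bresler. GAN-based projector for faster recovery with convergence guarantees in linear inverse problems. ICCV, 2019.
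7. P. Hand, V. Voroninski. Global guarantees for enforcing deep generative priors by empirical risk. COLT, 2018.
8. C. Daskalakis, D. Rohatgi, M. Zampetakis. Constant-expansion suffices for compressed sensing with generative priors. NeurIPS, 2020.
9. F. Latorre, A. Eftekhari, V. Cevher. Fast and provable ADMM for learning with generative priors. NeurIPS, 2019.
10. J. Scarlett, R. Heckel, M. Rodrigues, P. Hand, Y. Eldar. Theoretical perspectives on deep learning methods in inverse problems. arXiv:2206.14373.
11. M. Dhar, A. Grover, S. Ermon. Modeling sparse deviations for compressed sensing using generative models. ICML, 2018.
12. S. Gupta, A. Jalal, A. Parulekar, E. Price, Z. Xun. Diffusion posterior sampling is computationally intractable. arXiv:2402.12727.
13. S. Chen, J. Li, Y. Li, R. Meka. Minimax optimality (probably) doesn't imply distribution learning for GANs. ICLR, 2022.
14. B. Barak, A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. COLT, 2016.
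15. J. Abascal, V. Guruswami, P. Kothari. Strongly refuting all semi-random Boolean CSPs. arXiv:2009.08032.
16. J.-T. Hsieh, P. Kothari, S. Mohanty. A simple and sharper proof of the hypergraph Moore bound. arXiv:2207.10850.
17. R. Foygel, R. Salakhutdinov, O. Shamir, N. Srebro. Learning with the weighted trace-norm under arbitrary sampling distributions. NeurIPS, 2011.
18. A. Wein, A. El Alaoui, C. Moore. The Kikuchi hierarchy and tensor PCA. FOCS, 2019.
19. Y. Plan, R. Vershynin, E. Yudovina. High-dimensional estimation with geometric constraints. *Information and Inference*, 2017.
20. V. Chandrasekaran, M. Jordan. Computational and statistical tradeoffs via convex relaxation. *PNAS*, 2013.
21. J. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 2015.
22. R. König, R. Renner, C. Schaffner. The operational meaning of min- and max-entropy. *IEEE Transactions on Information Theory*, 2009.
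23. T.-C. Lin, I. Kim, M.-H. Hsieh. A new operator extension of strong subadditivity of quantum entropy. *Letters in Mathematical Physics*, 2023.
24. U. Feige. Relations between average case complexity and approximation complexity. STOC, 2002.
25. M. Alekhnovich. More on average case vs approximation complexity. FOCS, 2003.
26. P. Kothari, R. Mori, R. O'Donnell, D. Witmer. Sum of squares lower bounds for refuting any CSP. STOC, 2017.
27. S. Mao. Near optimal algorithms for noisy $k$-XOR under low-degree heuristic. arXiv:2604.10457, 2026.
28. R. Arora, A. Basu, P. Mianjy, A. Mukherjee. Understanding deep neural networks with rectified linear units. ICLR, 2018.
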